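# Two local secrets make approximate opacity of box-constrained linear interconnected systems undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when opacity of a product of local secrets can be decided. We consider stable networks of discrete-time linear subsystems with rational data, whose state, input and secret sets are boxes. We show that $\delta$-approximate initial-state opacity is decidable if $\delta=0$, or if the secret is a single one-sided constraint, and we give an explicit criterion in each case. For every $\delta>0$ and every other shape of the secret, the problem is undecidable. In particular, two one-sided local secrets suffice, even for acyclic networks of 159 scalar subsystems that have arbitrarily small gains and forget their state in three steps. For networks with nilpotent dynamics, the same classification holds for current-state and infinite-step opacity.

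## 1. Introduction

The outputs of a cyber-physical system may reveal facts that its operator wants to conceal. Opacity excludes such leaks by requiring that every secret behavior have a non-secret explanation. For discrete-event systems, the cost of verifying it is well studied. For instance, it is EXPSPACE-complete for modular finite automata [7] and undecidable for timed automata [8].

For systems with real-valued outputs, Yin, Zamani and Liu [2] introduced $\delta$-approximate opacity, where $\delta$ is the precision of the intruder. Liu and Zamani [1] developed compositional abstractions for it, taking the secret of a network to be the *product* of the secrets of its subsystems. Their test loses a margin: an abstraction of accuracy $\varepsilon$ must be $(\delta-2\varepsilon)$-opaque to certify $\delta$-opacity. Later tests, based on barrier certificates [3] or on abstractions of switched subsystems [4], are also sufficient conditions.

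The last example of [1] is a linear cascade whose secret restricts two subsystems, each on one side. All sets in it are polyhedral, so one may expect the margin to be unnecessary. This suggests the question studied here: *for linear networks, can one decide opacity of each local secret, and if so, of their product?*

The closest results concern exact opacity of linear systems [5, 6]. For unconstrained inputs, John and Katewa [6, Lemma 3] characterize exact initial-state opacity through the weakly unobservable subspace. That criterion fails for bounded inputs, however large the bound (see Section 6). We know of no earlier decision procedure or undecidability result for the problem above.

The answer depends on the number of *exits*, that is, of sides on which the secret box stops short of the boundary of the state box. For initial-state opacity of stable linear networks with box constraints, we prove the following.

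| | $\delta=0$ | $\delta>0$ |
|---|---|---|
| one exit | explicit formula | explicit formula |
| any fixed number $\ge2$ of exits | polynomial time | **undecidable** |

Thus a product of two secrets can be undecidable although each factor is settled by a formula. It is also the approximate notion, and not the exact one, that is undecidable. The negative result concerns the exact comparison with $\delta$. It does not affect verification with a margin, but it shows that no algorithm removes the margin.

Undecidability is known for reachability of linear systems with unions of affine subspaces as input sets [9], for boundedness of switched linear systems [10], and for stability of model predictive control [11]. As in [10], we reduce from probabilistic automata. Our plants, however, have no switching, no feedback and convex inputs. Letters are encoded by which inputs of the secret run are at which bounds. The positive results rest on versions of Rådström's cancellation law [12]. The underlying fact that extreme inputs are the most revealing ones is familiar from set-membership identification [13].

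## 2. Notation and Preliminaries

### 2.1. Notation

We write $[a;b]$ for integer intervals, and $\|\cdot\|$ for the infinity norm and its induced matrix norm. The closed ball of radius $\delta$ about the origin is $\mathcal B_\delta$. The all-ones vector is $\mathbf 1$, and $\iota_j$ is the unit vector of coordinate $j$. Sums of sets are Minkowski sums. A *box* is a product of nonempty compact intervals with rational endpoints.

### 2.2. Linear interconnected systems

**Definition 2.1.** A *linear network* $\Sigma$ consists of subsystems
$$x_i(t+1)=A_{ii}x_i(t)+\sum_{j\ne i}A_{ij}x_j(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t),\qquad i\in[1;N],$$
with rational matrices, state boxes $\mathbb X_i$, input boxes $\mathbb U_i$ and secret boxes $\mathbb X_{iS}\subseteq\mathbb X_i$. We write it as
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(t)\in\mathbb R^{\bar n},$$
and denote the products of the local boxes by $\mathbb X$, $\mathbb U$ and $\mathbb X_S$. We require $A\mathbb X+B\mathbb U\subseteq\mathbb X$ and $\mathbb X_S\ne\mathbb X$. As in [1, Section 5], every state of $\mathbb X$ is initial. The network is *stable* if $A$ has spectral radius below one, and *nilpotent* if $A$ is nilpotent.

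**Definition 2.2.** An *exit* is a lower or upper endpoint of a coordinate interval of $\mathbb X_S$ that differs from the corresponding endpoint for $\mathbb X$. The secret has *type* $(k_1,k_2)$ if $k_1$ coordinates have one exit and $k_2$ coordinates have two.

If there is only one exit, then $\mathbb X\setminus\mathbb X_S$ is convex.

### 2.3. Approximate opacity

**Definition 2.3** ([2]). For $0\le k\le n$, property $\mathcal O_\delta(k,n)$ holds if, for every run $x(0),\dots,x(n)$ with $x(k)\in\mathbb X_S$, there is a run $x'(0),\dots,x'(n)$ with
$$x'(k)\notin\mathbb X_S,\qquad \max_{t\in[0;n]}\|Cx(t)-Cx'(t)\|\le\delta .$$
The second run, called a *decoy*, may use different inputs. The network is $\delta$-approximate

- *initial-state opaque* if $\mathcal O_\delta(0,n)$ holds for all $n$;
- *current-state opaque* if $\mathcal O_\delta(n,n)$ holds for all $n$;
- *infinite-step opaque* if $\mathcal O_\delta(k,n)$ holds for all $k\le n$.

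For rational $\delta$, each $\mathcal O_\delta(k,n)$ is a sentence of linear real arithmetic and hence is decidable.

### 2.4. Probabilistic automata

An *automaton* with $d$ states consists of column-stochastic matrices $M_1,M_2\in\mathbb Q^{d\times d}$ and a probability vector $\pi\in\mathbb Q^d$. For a word $w=w_1\cdots w_l$ over $\{1,2\}$, put $\pi_w=M_{w_l}\cdots M_{w_1}\pi$. Let $g=\iota_1-\mathbf 1/d$, so that $\|g\|\le1$. The automaton is *empty* if $g^\top\pi_w\le0$ for all words $w$.

**Proposition 2.4** (Rote [14, Theorem 1(c)]). Emptiness is undecidable for $d=18$.

We admit the word of length zero. This is harmless, because the question for words of positive length reduces to the questions for $M_1\pi$ and $M_2\pi$.

## 3. Decidability Results

### 3.1. Cancellation of bounded inputs

We begin with two conditions under which summands can be removed from both sides of an inclusion. Part (a) is Rådström's law without a closedness assumption.

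**Lemma 3.1.** Let $S,R$ be subsets of a finite-dimensional real vector space. Let $K=\sum_jI_j\rho_j$ be a finite sum of segments, with nonempty compact intervals $I_j$ and vectors $\rho_j$.

(a) If $R$ is convex, then $S+K\subseteq R+K$ if and only if $S\subseteq R$.

(b) If $S$ and $R$ lie in a subspace $L$, then $S+K\subseteq R+K$ if and only if $S+K_L\subseteq R+K_L$, where $K_L=\sum_{\rho_j\in L}I_j\rho_j$.

*Proof.* Both "if" parts follow by adding segments to both sides.

(a) Translating by a point of $S$, it suffices to show that $K\subseteq R+K$ implies $0\in R$, for every nonempty compact $K$ and convex $R$. We use induction on the dimension, the case of dimension zero being clear. Suppose $0\notin R$, and take a nonzero linear functional $\varphi$ with $\varphi\le0$ on $R$. The set $F$ of maximizers of $\varphi$ on $K$ satisfies $F\subseteq(R\cap\ker\varphi)+F$. After translating $F$ into $\ker\varphi$, the induction hypothesis gives $0\in R$, a contradiction.

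(b) Write $K=K_L+K'$, where $K'$ is the sum of the remaining segments. Choose a linear functional $\varphi$ that vanishes on $L$ and on no $\rho_j\notin L$. It has a unique maximizer $k^*$ on $K'$. Given $s\in S+K_L$, write $s+k^*=r+k'$ with $r\in R+K_L$ and $k'\in K'$. Applying $\varphi$ gives $\varphi(k')=\varphi(k^*)$. Hence $k'=k^*$ and $s=r$. ∎

A run of length $n$ is determined by scalar *variables*, which range independently over intervals. These are the coordinates of $x(0)$, which have *index* $0$, and the coordinates of $u(j-1)$, which have index $j\in[1;n]$. The output sequence is the sum of the variables, each multiplied by its *response*. For a variable of index $j$, the response is $0$ at times $t<j$ and $CA^{t-j}b$ at times $t\ge j$. Here $b$ is a unit vector if $j=0$, and a column of $B$ otherwise.

Choose a *core*, meaning a set of variables that determines whether $x(k)\in\mathbb X_S$. Let $S$ and $R$ be the sets of contributions of the core to the output, for its secret and non-secret values respectively. Let $K$ be the sum of the segments contributed by the other variables. Then
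$$\mathcal O_\delta(k,n)\iff S+K\subseteq(R+\mathcal B_\delta)+K.\tag{3.1}$$

### 3.2. Initial-state opacity

The next theorem shows that inputs do not help to hide a secret with one exit.

**Theorem 3.2.** Let $\Sigma$ be stable and have one exit, in coordinate $j$. Let $\ell$ be the length of the secret interval in that coordinate, and let $H=\sup_{t\ge0}\|CA^t\iota_j\|$. Then $H$ is a rational number computable from $\Sigma$. Moreover, $\Sigma$ is $\delta$-approximate initial-state opaque if and only if $H=0$ or $\ell H<\delta$.

*Proof.* Take the core $\{x_j(0)\}$, with response $\rho=(CA^t\iota_j)_{t\le n}$. The set $R+\mathcal B_\delta$ is convex, so Lemma 3.1(a) turns (3.1) into $S\subseteq R+\mathcal B_\delta$. The largest distance from a secret value to the non-secret interval is $\ell$, and that interval does not contain the exit. Hence the inclusion holds exactly when $\rho=0$ or $\ell\|\rho\|<\delta$.

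It remains to show that $H$ is attained at a computable time. If the terms with $t<\bar n$ vanish, then $H=0$ by the Cayley–Hamilton theorem. Otherwise find $p\ge1$ with $\|A^p\|\le1/2$. The bound
$$\|CA^t\iota_j\|\le\|C\|\,2^{-\lfloor t/p\rfloor}\max_{i<p}\|A^i\|$$
falls below the first nonzero term from a computable time on. ∎

Next we allow any number of exits and take $\delta=0$. Let $J$ be the set of coordinates that have an exit. Regard $\mathbb R^J$ as a subspace of $\mathbb R^{\bar n}$, and let $\mathbb X^J,\mathbb X_S^J$ be the projections of $\mathbb X,\mathbb X_S$ to it. Define
$$O_n\Delta=(CA^t\Delta)_{t\le n}\quad(\Delta\in\mathbb R^J),\qquad \mathcal N=\ker O_{\bar n-1}.$$

Take the core $\{x_j(0):j\in J\}$. For each other variable of index below $\bar n$, test whether its response on $[0;2\bar n]$ equals $O_{2\bar n}\Delta$ for some $\Delta\in\mathbb R^J$. If so, choose one such $\Delta$ and form the segment $I\Delta$, where $I$ is the range of the variable. Let $Z\subseteq\mathbb R^J$ be the sum of these segments.

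**Theorem 3.3.** A linear network is $0$-approximate initial-state opaque if and only if
$$\mathbb X_S^J+Z\subseteq(\mathbb X^J\setminus\mathbb X_S^J)+Z+\mathcal N.\tag{3.2}$$
This is decidable, and decidable in polynomial time when $|J|$ is fixed.

*Proof.* Runs can be extended, so $\mathcal O_0(0,n+1)$ implies $\mathcal O_0(0,n)$. It therefore suffices to show that $\mathcal O_0(0,n)$ is equivalent to (3.2) for each $n\ge2\bar n$. Let $L$ be the range of $O_n$. The kernel of $O_n$ is $\mathcal N$.

The response of a variable of index $j$ equals $O_n\Delta$ exactly when
$$CA^t\Delta=0\quad(t<j),\qquad CA^{t-j}(A^j\Delta-b)=0\quad(j\le t\le n).$$
If $j\ge\bar n$, this forces $\Delta\in\mathcal N$, so the response is zero. If $j<\bar n$, the Cayley–Hamilton theorem shows that these equations are equivalent to those for $n=2\bar n$. Thus $K_L=O_nZ$. By Lemma 3.1(b), the inclusion in (3.1) becomes
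$$O_n(\mathbb X_S^J+Z)\subseteq O_n\big((\mathbb X^J\setminus\mathbb X_S^J)+Z\big),$$
which is (3.2).

The generators of $Z$ and a basis of $\mathcal N$ are found in polynomial time by linear algebra, and (3.2) is a sentence of linear arithmetic. Now fix $|J|$. Each facet normal of $Z$ within its affine hull is determined by fewer than $|J|$ generators, so inequalities describing $Z$ are computable in polynomial time. Then (3.2) is a sentence of polynomial length in a bounded number of real variables. Such sentences are decidable in polynomial time [15]. ∎

Each variable is tested on its own in the definition of $Z$. Thus a bounded input matters for exact opacity only if it can imitate a change of the secret coordinates without help from any other input.

### 3.3. Current-state and infinite-step opacity

For nilpotent networks, cancellation also handles the other two notions.

**Theorem 3.4.** Suppose that $A^\nu=0$, and that $\delta=0$ or there is one exit. Then each of the three notions holds if and only if it holds for runs of length $n\le4\nu$. In particular, each is decidable for rational $\delta$.

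*Proof.* The response of a variable of index $j$ is supported in $[j;j+\nu-1]$. Take as core all variables with $k-\nu<j\le k$, which determine $x(k)$. Their responses span a space $L$ of sequences supported at times with $|t-k|<\nu$.

If there is one exit, then $R$ is convex, and Lemma 3.1(a) removes all other variables from (3.1). If $\delta=0$, Lemma 3.1(b) leaves only those with a nonzero response in $L$, and these have $k-2\nu<j<k+\nu$.

In both cases, the reduced inclusion is determined by the variables with $k-2\nu<j<k+\nu$ and by the output times with $|t-k|<2\nu$. Index $0$ does not occur among them if $k\ge2\nu$. By time invariance, $\mathcal O_\delta(k,n)$ is equivalent to $\mathcal O_\delta(k',k'+l')$, where $k'=\min\{k,2\nu\}$ and $l'=\min\{n-k,2\nu\}$. This replacement preserves the cases $k=0$ and $k=n$. ∎

## 4. Construction of Networks from Automata

In this section, we design the linear map through which the intruder sees the difference between a run and its decoy. An input at one of its bounds can be changed in only one direction, so the secret run dictates the *signs* of this difference.

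Each of two exits starts a chain of corrections that uses up the whole tolerance at every step. Signs that block one chain allow the other to stop unnoticed. To defeat both chains, the secret run must therefore keep both going, and we arrange that it then has to spell a word.

### 4.1. The output map

Fix an automaton, and put $\mu=1/100$ and $\Lambda=(1+\mu)/\mu=101$. We use vectors
$$e=(\sigma,v_1,v_2,\alpha,\beta,z^1,z^2)\in\mathbb R^{2d+5},\qquad z^1,z^2\in\mathbb R^d.$$
For two such vectors $e,e'$, with primes marking the coordinates of $e'$, define
$$m(e)=\alpha+\mathbf 1^\top(z^1+z^2),\qquad p(e)=\tfrac12v_1\pi+M_1z^1+M_2z^2,$$
$$c_1=(1+\mu)\big(v_1+m(e)\big)-\mu\,m(e')+\tfrac15\beta',$$
$$c_2=(1+\mu)(v_2+\beta)-\mu\beta'+\tfrac15\alpha'.$$
Let $r(e,e')=Qe+Pe'\in\mathbb R^{4d+5}$ have the following rows, where $i\in[1;d]$ and $j\in\{1,2\}$:
$$\begin{aligned}
&\text{(E)}&&c_1\pm\mu\,\big(p(e)-z'^1-z'^2\big)_i,\\
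&\text{(N)}&&c_1-\mu\,z'^j_i,\\
&\text{(T)}&&c_1+\mu\,g^\top p(e),\\
&\text{(B)}&&c_2+\tfrac15\mathbf 1^\top z'^j,\\
&\text{(F1)}&&(1+\mu)\sigma-\mu v_1'+\tfrac15v_2',\\
&\text{(F2)}&&(1+\mu)\sigma-\tfrac15v_1'+\mu v_2'.
\end{aligned}$$
The last two rows are needed only for secrets with two exits in one coordinate.

A sequence $e(0),e(1),\dots$ is *quiet* if $\|r(e(t-1),e(t))\|\le1$ at all its times $t\ge1$. A vector $e$ *obeys* a sign vector $s\in\{\pm1\}^{2d+5}$ if $s_ie_i\ge0$ for every coordinate $i$.

### 4.2. Existence of decoys

**Lemma 4.1.** Suppose that the automaton is empty. Let $n\ge0$, let $a,b\ge0$ satisfy $a+b\le2+\mu\Lambda^{-n}$, and let $s(1),\dots,s(n)$ be sign vectors. Then there is a quiet sequence $e(0),\dots,e(n)$ such that

- $e(0)\in\{a\iota_{v_1},\,b\iota_{v_2}\}$;
- $\|e(t)\|\le5$ for all $t$;
- $e(t)$ obeys $s(t)$ for $t\ge1$.

*Proof.* Put $a_t=1+\Lambda^t(a-1)$ and $b_t=1+\Lambda^t(b-1)$. Then
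$$(1+\mu)a_{t-1}-\mu a_t=(1+\mu)b_{t-1}-\mu b_t=1,\tag{4.1}$$
and $a_t+b_t\le2.01$ for $t\le n$. Call $t\in[1;n]$ *regular* if both of the following hold:

(i) $a_{t-1}>0.98$ and $b_{t-1}>0.98$;

(ii) $s(t)$ is positive on $\alpha$, on $\beta$, and on all coordinates of some block, which we denote by $z^{w_t}$.

Condition (i) implies $a_{t-1},b_{t-1}<1.03$, and hence $a_t,b_t<4.03$. Let $\tau$ be the first time that is not regular, with $\tau=n+1$ if there is none. We define two sequences on $[0;\tau-1]$. All coordinates not mentioned are zero. In particular, rows (F1) and (F2) vanish throughout this proof.

*First sequence.* Let $e(0)=a\iota_{v_1}$. For $1\le t<\tau$, set
$$z^{w_t}(t)=p(e(t-1))=\tfrac a2\,\pi_{w_1\cdots w_{t-1}},\qquad\alpha(t)=\max\{a_t-a/2,\,0\}.$$
Then $v_1(t)+m(e(t))=\max\{a_t,a/2\}$ for $0\le t<\tau$.

Consider a time $1\le t<\tau$. Here $a/2<0.52<a_{t-1}$, so (4.1) gives
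$$c_1=(1+\mu)a_{t-1}-\mu\max\{a_t,a/2\}\in[0.9,1].$$
Rows (E) equal $c_1$, and rows (N) lie in $[c_1-\mu,c_1]$. Row (T) lies in the same interval, because the automaton is empty. Rows (B) lie in $[0,m(e(t))/5]\subseteq[0,1]$.

*Second sequence.* Let $e(0)=b\iota_{v_2}$, and set $\beta(t)=\max\{b_t,0\}$ for $1\le t<\tau$. At these times rows (B) equal $c_2\in[0.9,1]$, and rows (E), (N), (T) equal $\beta(t)/5\in[0,1]$.

Both sequences are thus quiet, are bounded by $5$, and obey the signs. If $\tau=n+1$, either one will do. Otherwise we use the first applicable case below to select a sequence and define $e(\tau)$, and we put $e(t)=0$ for $t>\tau$. Whenever the first sequence is selected, we have $a<1.03$. The entries of $p(e(\tau-1))$ are then nonnegative with sum below $0.52$.

*Case 1: $b_{\tau-1}\le0.98$.* Select the second sequence and $e(\tau)=0$. At time $\tau$, rows (B) lie in $[0,0.99]$ and the others vanish.

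*Case 2: $a_{\tau-1}\le0.98$.* Select the first sequence and $e(\tau)=0$. At time $\tau$ we have $c_1\in[0,0.99]$. Rows (E), (N), (T) are within $0.0052$ of $c_1$, and rows (B) vanish.

In the remaining cases, (i) holds at $\tau$ and (ii) fails. Note that
$$(1+\mu)a_{\tau-1}-\tfrac1{20}\quad\text{and}\quad(1+\mu)b_{\tau-1}-\tfrac1{20}\quad\text{lie in }[0.93,\,0.991].\tag{4.2}$$

*Case 3: $s(\tau)$ is negative on $\beta$.* Select the first sequence and $e(\tau)=-\frac14\iota_\beta$. At time $\tau$, the value $c_1$ is the first number in (4.2). Rows (E), (N), (T) are within $0.0052$ of it, and rows (B) equal $\mu/4$. At time $\tau+1$, rows (B) equal $-(1+\mu)/4$ and the others vanish.

*Case 4: $s(\tau)$ is negative on $\alpha$, or on some coordinate of each block.* Select the second sequence. In the former situation, put $\alpha(\tau)=-1/4$. Otherwise put $-1/4$ in one negatively signed coordinate of each block. At time $\tau$, both rows (B) equal the second number in (4.2), and the other rows have modulus at most $\mu$. At time $\tau+1$, rows (B) vanish, and the others have modulus at most $(1+\mu)/2+\mu/2$.

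In each case all later rows vanish, so the sequence is quiet. ∎

### 4.3. Absence of decoys

**Lemma 4.2.** Suppose that the automaton is not empty. Then there are $n$ and sign vectors $s(0)=\mathbf 1,s(1),\dots,s(n)$ with the following property. Every quiet sequence $e(0),\dots,e(n)$ that is bounded by $10$ and obeys these signs has $v_1(0)<1$ and $v_2(0)<1$.

*Proof.* Let $g^\top\pi_w>0$, where $w=w_1\cdots w_l$. Define an infinite sequence of signs as follows: for $t\in[1;l]$ the block $z^{3-w_t}$ is negative, and all other signs are positive.

Suppose that an infinite quiet sequence, bounded by $10$, obeys these signs and has $v_1(0)\ge1$. Averaging a pair of rows (E) gives $c_1(t)\le1$ for every $t\ge1$. Put $G_t=v_1(t)+m(e(t))$. Then $G_0\ge1$, and the definition of $c_1$ gives
$$G_t-1=\Lambda(G_{t-1}-1)+v_1(t)+20\beta(t)+100\big(1-c_1(t)\big).$$
By induction, all terms on the right are nonnegative. Since $G_t$ is bounded and $\Lambda>1$, they all vanish. Thus $v_1(t)=0$ and $c_1(t)=1$ for $t\ge1$. Also $G_0=1$, which forces $v_1(0)=1$ and $z^1(0)=z^2(0)=0$.

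Because $c_1(t)=1$, rows (E), (N) and (T) give, for all $t\ge1$,
$$z^1(t)+z^2(t)=p(e(t-1)),\qquad z^1(t),z^2(t)\ge0,\qquad g^\top p(e(t-1))\le0.$$
For $t\in[1;l]$, the signs now force $z^{3-w_t}(t)=0$. By induction, $p(e(t))=\frac12\pi_{w_1\cdots w_t}$ for $t\le l$. The last inequality at time $l+1$ then contradicts the choice of $w$.

So no such infinite sequence exists. The conditions up to each finite time define nested closed subsets of a compact product of boxes, so one of these subsets is empty. Hence there is $n_0\ge l$ such that the conditions on $[0;n_0]$ already exclude $v_1(0)\ge1$. Put $n=n_0+1$, and change the sign of $\beta$ at time $n$ to negative.

It remains to exclude $v_2(0)\ge1$. At each time some block is nonnegative, so the corresponding row (B) gives $c_2\le1$. Since $\alpha(t)\ge0$,
$$\mu\beta(t)\ge(1+\mu)\big(v_2(t-1)+\beta(t-1)\big)-1.$$
We have $\beta(0)\ge0$ and $v_2(t)\ge0$ for all $t$. So $v_2(0)\ge1$ would give $\beta(t)\ge1$ for all $t\in[1;n]$, contradicting $\beta(n)\le0$. ∎

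## 5. Undecidability Result

We now realize the map $r$ by a network with three layers.

**Theorem 5.1.** Fix one of the three notions of opacity, a type $(k_1,k_2)$ with $k_1+2k_2\ge2$, and rationals $\delta>0$ and $0<\gamma\le1$. From an automaton with $d$ states, one can compute a linear network with a secret of that type such that:

(a) it is acyclic, consists of at most $8d+14+k_1+k_2$ scalar subsystems (exactly $8d+15$ for two exits), and satisfies $A^3=0$ and $\|A\|\le\gamma$;

(b) if the automaton is empty, the network is $\delta$-approximate opaque;

(c) otherwise, there is $\delta'>\delta$ such that it is not $\delta'$-approximate opaque.

*Proof.* Steps 1–4 treat two exits and $\delta=1$, without the bound on $\|A\|$.

*Step 1: the network.* Consider
$$\xi(t+1)=u(t),\qquad\zeta(t+1)=\xi(t),\qquad\eta(t+1)=Q\zeta(t)+P\xi(t),\qquad y(t)=\eta(t).\tag{5.1}$$
Here $u,\xi,\zeta\in[-5,5]^{2d+5}$ and $\|\eta\|\le5(\|P\|+\|Q\|)$, so the state box is invariant. Each of the $8d+15$ state coordinates is a subsystem. The graph is acyclic, and $A^3=0$.

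Every sequence $\zeta(0),\dots,\zeta(n)$ in the box occurs in a run, with any value of $\eta(0)$. Its outputs are
$$y(t)=r(\zeta(t-1),\zeta(t)),\qquad t\in[1;n].$$
A decoy can copy $\eta(0)$. It therefore amounts to a quiet difference $e=\zeta'-\zeta$ that keeps $\zeta'$ in the box and leaves the secret. We use one of two secrets, with all other coordinates unrestricted:
$$\text{type }(2,0):\ \ \zeta_{v_1},\zeta_{v_2}\in[-5,-4];\qquad\qquad\text{type }(0,1):\ \ \zeta_\sigma\in[-1,1].$$

*Step 2: part (b) for initial-state opacity.* Take a run of length $n\ge1$ that starts in the secret, the case $n=0$ being trivial. Choose signs with $s_i(t)\zeta_i(t)\le0$ for all $i$ and $t$. If $e(t)$ obeys $s(t)$ and $\|e(t)\|\le5$, then $\zeta(t)+e(t)$ lies in the box. Put $\epsilon=\mu\Lambda^{-n}/2$.

For type $(2,0)$, apply Lemma 4.1 with $a=b=1+\epsilon$. Either value of $e(0)$ leaves the secret and stays in the box.

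For type $(0,1)$, put $\sigma_\pm=1+\epsilon\mp\zeta_\sigma(0)$. Both $e(0)=\sigma_+\iota_\sigma$ and $e(0)=-\sigma_-\iota_\sigma$ leave the secret and stay in the box. If one of $\sigma_\pm$ is at most $1/(1+\mu)$, use it and set $e(t)=0$ for $t\ge1$.

Otherwise both numbers $(1+\mu)\sigma_\pm$ lie strictly between $1$ and $1.04$. We distinguish the signs of $(v_1,v_2)$ at time $1$.

- *Signs $(+,+)$.* Put $a=1+\Lambda(\sigma_+-1)$ and $b=1+\Lambda(\sigma_--1)$. These are positive, with $a+b=2+\mu\Lambda^{-(n-1)}$. Lemma 4.1, shifted by one step, supplies $e(1),\dots,e(n)$. If $e(1)=a\iota_{v_1}$, take $e(0)=\sigma_+\iota_\sigma$. At time $1$, row (F1) then equals $1$ and row (F2) lies in $[0,1]$. If $e(1)=b\iota_{v_2}$, take $e(0)=-\sigma_-\iota_\sigma$. Row (F2) then equals $-1$ and row (F1) lies in $[-1,0]$. The other rows vanish at time $1$.
- *Signs $(+,-)$.* Take $e(0)=\sigma_+\iota_\sigma$ and $e(1)=\frac14(\iota_{v_1}-\iota_{v_2})$, followed by zeros. At time $1$, rows (F1) and (F2) equal $(1+\mu)\sigma_+-0.0525\in[0,1]$, and the others vanish. At time $2$, all rows have modulus below $1/2$.
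- *Signs $(-,-)$ or $(-,+)$.* Apply the preceding cases to $-\zeta$ and $-s$, and negate the result.

*Step 3: part (c) for initial-state opacity.* Take the signs $s(0),\dots,s(n)$ of Lemma 4.2.

For type $(2,0)$, use a run with $\zeta(t)=-5s(t)$, which starts in the secret. The difference $e$ to any other run obeys these signs and is bounded by $10$. If the other run starts in the closure of the non-secret set, then $v_1(0)\ge1$ or $v_2(0)\ge1$. By Lemma 4.2, the sequence $e$ is not quiet.

For type $(0,1)$, use $\zeta(0)=0$ and $\zeta(t+1)=-5s(t)$. A run that starts in the closure of the non-secret set gives $|\sigma(0)|\ge1$ and $v_1(1),v_2(1)\ge0$. Suppose $e$ is quiet. If $\sigma(0)\ge1$, row (F1) gives $v_1(1)\ge1$. If $\sigma(0)\le-1$, row (F2) gives $v_2(1)\ge1$. Both contradict Lemma 4.2, applied to $e(1),\dots,e(n+1)$.

For either type, all runs from the closure of the non-secret set are thus at output distance greater than $1$ from the chosen run. They form a compact set, so the minimum distance exceeds $1$. This proves (c).

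*Step 4: the other notions.* For infinite-step opacity we keep (5.1), and (c) is inherited. For (b), suppose the state at time $k$ is secret. Apply Step 2 to $\zeta(k),\dots,\zeta(n)$, and put $e(t)=0$ for $t<k$. The only new condition is $\|r(0,e(k))\|\le1$. This norm is $(1+\epsilon)/5$ for type $(2,0)$, and zero for type $(0,1)$.

For current-state opacity, interchange $P$ and $Q$ in (5.1). Then $y(t)=r(\zeta(t),\zeta(t-1))$, and Steps 2 and 3 apply to the reversed sequence $\zeta(n),\dots,\zeta(0)$.

*Step 5: other types and scaling.* Start from type $(0,1)$ if $k_2\ge1$, and from type $(2,0)$ otherwise. Reach the required type by adding isolated subsystems $x(t+1)=u(t)$, $y=x$, with state and input set $[-5,5]$ and secret $[-5,2]$ or $[-2,2]$. In (b), the decoy copies these subsystems. In (c), the secret run holds them at $0$, so using one of their exits costs output distance at least $2$.

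Finally, put $\kappa=\gamma^2/(\|P\|+\|Q\|)$. Replace $\zeta$ by $\gamma\zeta$, and multiply the observed coordinates by $\kappa$. This gives $\|A\|\le\gamma$ and changes the tolerance from $1$ to $\kappa$. Multiplying all boxes by $\delta/\kappa$ changes it to $\delta$. ∎

Combining the results above gives the classification.

**Theorem 5.2.** Fix a type $(k_1,k_2)\neq(0,0)$ and a rational $\delta\ge0$. For stable linear networks with secrets of that type, $\delta$-approximate initial-state opacity is decidable if and only if
$$\delta=0\qquad\text{or}\qquad(k_1,k_2)=(1,0).$$
For nilpotent linear networks, the same equivalence holds for each of the three notions. With two exits and $\delta>0$, undecidability holds already for $159$ scalar subsystems.

*Proof.* The decidable cases are Theorems 3.2, 3.3 and 3.4. The others follow from Theorem 5.1 and Proposition 2.4, since $8\cdot18+15=159$. ∎

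**Remark 5.3.** No subsystem in Theorem 5.1 depends on its own state, so each is incrementally input-to-state stable. The small-gain condition of [1] is vacuous because the graph is acyclic. These networks therefore lie in the class treated there.

Failure of opacity is semi-decidable, which has two consequences for them. First, no sound and algorithmically checkable family of finite certificates covers all opaque instances. Second, the length of a shortest run without a decoy has no computable bound in terms of the data. By contrast, for $\delta=0$ or one exit, Theorem 3.4 bounds that length by $12$ whenever $A^3=0$.

## 6. Example

The interaction of two exits is already visible with six subsystems. Consider (5.1) with $e=(\alpha,\beta)\in\mathbb R^2$ and
$$r(e,e')=\Big(\tfrac54\alpha-\tfrac14\alpha'+\tfrac12\beta',\ \ \tfrac54\beta-\tfrac14\beta'+\tfrac12\alpha'\Big).$$
The local secrets are $\zeta_\alpha\in[-5,-4]$ and $\zeta_\beta\in[-5,-4]$. By Theorem 3.2, either one alone is initial-state opaque exactly for $\delta>5/4$.

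Their product is opaque for every $\delta>1$. Choose signs as in Step 2, and let $\tau\ge1$ be the first time with a negative sign, or $\tau=n+1$ if there is none. By symmetry, assume that a negative sign at $\tau$ is on $\beta$. Take $e(t)=(1,0)$ for $t<\tau$, then $e(\tau)=(0,-\frac12)$, followed by zeros. The nonzero values of $r$ are among $(1,\frac12)$, $(1,\frac18)$ and $(0,-\frac58)$. Multiplying $e$ by $\min\{\delta,2\}$ gives a decoy.

The product is not opaque for any $\delta<1$. Against the run $\zeta(t)=(-5,-5)$, a decoy has $e(t)\ge0$ and, say, $\alpha(0)>1$. Then $\alpha(t)\ge5\alpha(t-1)-4\delta$, so $\alpha(t)$ exceeds $10$ on a long enough horizon.

Finally, $P$ is invertible. With unconstrained states and inputs, one could solve $r(e(t-1),e(t))=0$ at every step, and the network would be exactly opaque, as predicted by [6]. With boxes of any finite size, Theorem 3.3 gives $Z=\mathcal N=\{0\}$, so exact opacity fails.

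## 7. Conclusion

For stable linear networks with box constraints, we classified the decidability of initial-state opacity by the precision of the intruder and the shape of the product secret. Bounded inputs cancel when there is one exit, and they act separately when the intruder is exact. With two exits and positive tolerance, they can simulate a probabilistic automaton. The same classification holds for current-state and infinite-step opacity of nilpotent networks. We have not settled these two notions for general stable networks when $\delta=0$ or there is one exit.
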